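# A Short Proof of Best-Response Learning against Converging Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper gives a short proof of Weinberg and Rosenschein's theorem that the NSCP-learner finds a best response, in any finite $n$-player general-sum stochastic game, against opponents whose policies converge. The proof consists of one inequality about running averages, applied first to the opponent models and then to the Q-values. It uses no convergence theorem for Q-learning or stochastic approximation, and it allows the opponents' limit to depend on the course of play. The original proof uses convergence of the policies with probability 1, although the original definition asks only for convergence in probability. We show that the theorem is false under the latter reading.*

## 1. Introduction

An agent that learns among other adapting agents does not face a stationary environment, so the classical guarantee for Q-learning does not apply to it. Weinberg and Rosenschein [13] proposed the NSCP-learner, which combines joint-action Q-values with an empirical model of each opponent. Their main theorem [13, Lemma 3] says that if the opponents' policies have a limit, then with probability 1 the Q-values converge to those of a best response against that limit.

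We prove this theorem from a single observation: in the long run, a running average is no farther from any given point than the conditional means of its samples are. This requires no convergence of those means, so it applies directly to the Q-values, whose samples depend on the Q-values themselves. If $\ell$ is the limit superior of the error and $\beta<1$ is the discount factor, it gives $\ell\le\beta\ell$.

The whole proof is in Sections 3.2–3.4. It relies on two textbook facts, martingale convergence and Bellman's optimality equation, which are stated in Section 2.

### 1.1. Convergence Proofs for Q-learning

We review the known routes to results of this kind, and the steps that our proof removes.

Watkins and Dayan [12] proved the convergence of Q-learning in a stationary environment by constructing an auxiliary "action-replay" process. Regehr and Ayoub [6] give an elementary account of that argument, taking the Robbins–Monro theorem as given. Jaakkola, Jordan and Singh [3] split the error into a noise part and a contracting part, and use a rescaling argument. Szepesvári and Littman [9] generalized this approach. The proof in [13] verifies the hypotheses of their Corollary 5, and treats the opponent models by a separate argument.

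Tsitsiklis [10] confines the error, by induction, to a sequence of shrinking boxes. This method remains in current use; see, for example, [2]. The work closest to ours is that of Sayin, Parise and Ozdaglar [7]. They study essentially the NSCP update, and note that it best-responds to asymptotically stationary opponents. Their Theorem 5.1 extends Tsitsiklis's induction to allow a bias term, and restarts two auxiliary sequences for each box.

Wainwright [11] bounds the error of synchronous Q-learning using three auxiliary sequences. Belomestny et al. [1] derive a separate noise lemma for single-agent Q-learning from martingale convergence. Shen and Jaillet [8] treat a vanishing model error through stochastic approximation theory.

Several of these works also obtain rates or allow unbounded noise, which the present theorem does not involve. Our proof needs no replay process, rescaling, shrinking boxes or separately analyzed noise recursion. One lemma serves for both the models and the Q-values.

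The ingredients are classical. When the conditional means converge, our Lemma 1 is the familiar conditional averaging lemma (see [9]). Adding the tail of the noise series to the iterate is a form of the perturbed state method (see Kushner and Yin [4]). The split into a contraction and a vanishing term is already in [13], and the bound on the iterates and the passage to a limit superior are standard. Our contribution is the arrangement: once the averaging lemma is stated as a pathwise inequality, no further convergence theorem is needed.

## 2. Framework and Definitions

We work in the setting of [13]. Agent 1 is the learner, and agents $2,\dots,n$ are its opponents. For any finite table, $\|\cdot\|$ denotes the largest absolute value of an entry.

**Definition 1** *A* stochastic game *has a finite state set $S$ and finite action sets $A_1,\dots,A_n$. Let $X=S\times A_1\times\dots\times A_n$. From $x\in X$ the game moves to state $s'$ with probability $T(x,s')$, and the learner receives $R(x,s')$. Rewards are discounted by $\beta\in[0,1)$. The opponents' rewards are arbitrary.*

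**Definition 2** *A* strategy rule *$\sigma^i$ assigns to each state $s$ a distribution $\sigma^i(s,\cdot)$ on $A_i$. A* profile *$\sigma=(\sigma^2,\dots,\sigma^n)$ consists of one rule for each opponent.*

In round $t=1,2,\dots$ the opponents use a profile $\pi_t$, which may depend on the history. The state and joint action are $x_t=(s_t,a^1_t,\dots,a^n_t)$. Let the $\sigma$-field $\mathcal F_t$ record everything that precedes the actions of round $t$, including $s_t$ and $\pi_t$. Let $\mathcal G_t$ also record those actions and the learning rate of the round. Thus $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F_{t+1}$, and

$$P(a^i_t=a\mid\mathcal F_t)=\pi^i_t(s_t,a),\qquad P(s_{t+1}=s'\mid\mathcal G_t)=T(x_t,s').$$

Opponents that change their rules only between epochs, as in [13], are a special case.

**Definition 3** *For a profile $\sigma$ and a table $Q:X\to\mathbb R$, let*

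$$BR_s(\sigma,Q)=\max_{a^1}\sum_{a^2,\dots,a^n}Q(s,a^1,\dots,a^n)\prod_{i=2}^n\sigma^i(s,a^i),\tag{1}$$

$$H(\sigma,Q)(x)=\sum_{s'}T(x,s')\,\big[R(x,s')+\beta\, BR_{s'}(\sigma,Q)\big].$$

*A rule of the learner is* greedy *for $(\sigma,Q)$ if in every state it uses only actions that attain the maximum in (1).*

Maximizing over mixed strategies in (1) gives the same value. The map $H$ is continuous, and since neither averages nor maxima increase distances,

$$\|H(\sigma,Q)-H(\sigma,Q')\|\le\beta\,\|Q-Q'\|.\tag{2}$$

Hence $H(\sigma,\cdot)$ has a unique fixed point, which we denote by $Q^\sigma$.

**Fact 1** [5, Section 6.2] *In a finite discounted Markov decision process (MDP), the optimal value function is the unique solution of Bellman's optimality equation. Every stationary policy that uses only actions attaining the maximum in that equation is optimal.*

Against a fixed profile $\sigma$ the learner faces an MDP. Substituting $Q^\sigma=H(\sigma,Q^\sigma)$ into (1) shows that $s\mapsto BR_s(\sigma,Q^\sigma)$ solves its optimality equation. So $Q^\sigma$ is the table of optimal Q-values against $\sigma$, as defined in [13], and every greedy rule for $(\sigma,Q^\sigma)$ is a best response to $\sigma$.

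**Fact 2** [14, Section 12.13] *Let $(\mathcal H_t)$ be a filtration. Let $d_t$ be square-integrable and $\mathcal H_{t+1}$-measurable, with $E[d_t\mid\mathcal H_t]=0$. Then $\sum_t d_t$ converges almost surely on the event $\sum_tE[d_t^2\mid\mathcal H_t]<\infty$.*

## 3. NSCP: Convergence against Policies with a Limit

In this section we state the algorithm and the theorem, prove the averaging inequality, and apply it twice.

### 3.1. The Learner and Its Guarantee

Let $N_t(s)$ be the number of visits to $s$ in rounds $1,\dots,t$. The model $\hat\pi^i_t(s,a)$ is the fraction of those visits in which agent $i$ played $a$. It is uniform before the first visit. Starting from any fixed table $Q_1$, the learner sets

$$Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\,\big[R(x_t,s_{t+1})+\beta\,BR_{s_{t+1}}(\hat\pi_t,Q_t)\big].\tag{3}$$

The rate $\alpha_t(x)\in[0,1]$ is $\mathcal G_t$-measurable, and is zero unless $x=x_t$. As in [13], we make the usual Q-learning assumption throughout: with probability 1,

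$$\sum_t\alpha_t(x)=\infty\quad\text{and}\quad\sum_t\alpha_t(x)^2<\infty\qquad\text{for all }x\in X.\tag{4}$$

In particular, every state is visited infinitely often. We assume nothing else about how the learner chooses its actions.

**Theorem 1** *Suppose that $\pi_t\to\pi_*$ with probability 1, where the limit $\pi_*$ may be random. Let $Q_*=Q^{\pi_*}$. Then, with probability 1:*

*(a) $\hat\pi_t\to\pi_*$, and so $\|\hat\pi_t-\pi_t\|\to0$;*

*(b) $Q_t\to Q_*$;*

*(c) from some round on, every greedy rule for $(\hat\pi_t,Q_t)$ is an exact best response to $\pi_*$.*

Part (b) is the main theorem of [13]. Two points in its printed formulation need correction, and in both we adopt what the proofs in [13] actually use.

First, the model formula in [13] divides by the number of all rounds, where we divide by $N_t(s)$. The two agree in a one-state game. With more states the printed formula does not in general give a distribution on actions, and its analysis in [13] treats every sample as drawn at $s$.

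Second, Definition 9 of [13] asks for convergence in probability, whereas the proof of its Lemma 3 takes the policy errors to vanish with probability 1. For a non-random sequence of rules the two notions coincide. For random rules, Section 4.2 shows that convergence in probability is not enough.

### 3.2. Running Averages

The idea is to add to a running average all the noise that it has yet to receive. The result is a running average of the conditional means, up to a vanishing term.

**Lemma 1** *Let $(\mathcal H_t)$ be a filtration, and let*

$$Z_{t+1}=(1-\alpha_t)Z_t+\alpha_tY_t .$$

*Assume that $\alpha_t\in[0,1]$ is $\mathcal H_t$-measurable, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ almost surely. Assume that $Y_t$ is $\mathcal H_{t+1}$-measurable, with $|Y_t|\le B$ for a constant $B$. Let $m_t$ be random variables with $m_t=E[Y_t\mid\mathcal H_t]$ whenever $\alpha_t>0$. Then, with probability 1, for all real $z$ simultaneously,*

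$$\limsup_t|Z_t-z|\le\limsup_t|m_t-z|.$$

**Proof:** The terms $d_t=\alpha_t(Y_t-m_t)$ satisfy $E[d_t\mid\mathcal H_t]=0$ and $E[d_t^2\mid\mathcal H_t]\le B^2\alpha_t^2$. By Fact 2, $\sum d_t$ converges almost surely. Fix a run on which it converges and $\sum\alpha_t=\infty$. Its tails $\rho_t=\sum_{k\ge t}d_k$ tend to 0.

Given $z$, put $U_t=Z_t+\rho_t-z$. Since $\rho_{t+1}=\rho_t-\alpha_t(Y_t-m_t)$, the sample $Y_t$ cancels:

$$U_{t+1}=(1-\alpha_t)U_t+\alpha_t(m_t+\rho_t-z).$$

Take any $c>\limsup|m_t-z|$. From some round $t_0$ on we have $|m_t+\rho_t-z|\le c$, and therefore

$$|U_{t+1}|-c\le(1-\alpha_t)\,(|U_t|-c).$$

Because $\sum\alpha_t=\infty$, the product $\prod_{t\ge t_0}(1-\alpha_t)$ is 0. Hence $\limsup|Z_t-z|=\limsup|U_t|\le c$. ∎

The exceptional null set does not depend on $z$, so $z$ may be chosen after seeing the whole run. We apply the lemma to each entry of a finite table, using the fact that $\limsup$ commutes with a finite maximum.

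### 3.3. Convergence of the Models

**Lemma 2** *With probability 1, for every profile $\sigma$,*

$$\limsup_t\|\hat\pi_t-\sigma\|\le\limsup_t\|\pi_t-\sigma\|.$$

**Proof:** Fix $i$, $s$ and $a$. Let $\eta_t=1/N_t(s)$ if $s_t=s$, and $\eta_t=0$ otherwise. Then

$$\hat\pi^i_t(s,a)=(1-\eta_t)\,\hat\pi^i_{t-1}(s,a)+\eta_t\,\mathbf 1[a^i_t=a],$$

and the nonzero rates are $1,\frac12,\frac13,\dots$ Apply Lemma 1 with $\mathcal H_t=\mathcal F_t$, $Z_t=\hat\pi^i_{t-1}(s,a)$, $m_t=\pi^i_t(s,a)$ and $z=\sigma^i(s,a)$. ∎

### 3.4. Convergence of the Q-values

**Lemma 3** *With probability 1, for every profile $\sigma$, if $\hat\pi_t\to\sigma$ then $Q_t\to Q^\sigma$.*

**Proof:** Let $B=\max\{\|Q_1\|,\ \|R\|/(1-\beta)\}$, and let $Y_t$ be the bracket in (3). If $\|Q_t\|\le B$, then $|Y_t|\le\|R\|+\beta B\le B$, and so $\|Q_{t+1}\|\le B$. Thus both bounds hold for all $t$.

Whenever $\alpha_t(x)>0$ we have $x_t=x$, and so $E[Y_t\mid\mathcal G_t]=H(\hat\pi_t,Q_t)(x)$. Apply Lemma 1 to each entry $Q_t(x)$, with $\mathcal H_t=\mathcal G_t$, $m_t=H(\hat\pi_t,Q_t)(x)$ and $z=Q^\sigma(x)$. Together with (2), it shows that the finite number $\ell=\limsup\|Q_t-Q^\sigma\|$ satisfies

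$$\ell\;\le\;\limsup_t\|H(\hat\pi_t,Q_t)-Q^\sigma\|\;\le\;\beta\ell+\limsup_t\|H(\hat\pi_t,Q^\sigma)-Q^\sigma\|.\tag{5}$$

If $\hat\pi_t\to\sigma$, then $H(\hat\pi_t,Q^\sigma)\to H(\sigma,Q^\sigma)=Q^\sigma$ by continuity. Hence $\ell\le\beta\ell$, and $\ell=0$. ∎

**Proof of Theorem 1:** Lemmas 2 and 3 with $\sigma=\pi_*$ give (a) and (b). The finitely many sums in (1) for $(\hat\pi_t,Q_t)$ then converge to those for $(\pi_*,Q_*)$. An action that is not maximal in the limit is therefore not maximal for any large $t$. So from some round on, every greedy rule for $(\hat\pi_t,Q_t)$ is greedy for $(\pi_*,Q_*)$, which gives (c). ∎

The theorem also holds if the model is refreshed only at the end of each epoch. That model has the same limit, and Lemma 3 uses only that $\hat\pi_t$ is a $\mathcal G_t$-measurable profile.

## 4. Examples of Non-Stationary Opponents

The following examples show the scope of the hypothesis of Theorem 1. They play no part in its proof.

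### 4.1. An Adaptive Opponent

The opponent in Section 4 of [13] adapts to the history, but changes its rule by less than $2^{-k}$ after epoch $k$. These changes are summable, so its rules converge on every run. The limit, and with it $Q_*$, can depend on the entire play. Theorem 1 allows this, and so yields Proposition 1 of [13] directly.

### 4.2. Opponents That Converge Only in Probability

In both examples below, $\beta\in(0,1)$, the learner has a single action, and one opponent has actions 0 and 1. The rate at the $j$-th occurrence of $x$ is $1/j$, so (4) holds as soon as every $x$ occurs infinitely often.

**Proposition 1** *There is a one-state game in which (4) holds and $\pi_t\to\pi_*$ in probability, but $P(Q_t\to Q_*)=0$.*

**Proof:** Let the reward equal the opponent's action. For $k\ge0$, block $k$ consists of the rounds $4^k\le t<4^{k+1}$. At its start, the opponent marks the block with probability $1/(k+2)$, independently of the past. It plays 1 throughout a marked block, and plays uniformly otherwise.

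Then $\pi_t$ converges in probability to the uniform rule. By the second Borel–Cantelli lemma, almost surely infinitely many blocks are marked, and each action opens infinitely many blocks. In particular, (4) holds.

Suppose that $Q_t\to Q_*$ on such a run. Here $Q_*(a)=a+\beta v$, where $v=\frac12(Q_*(0)+Q_*(1))$. Hence (3) gives

$$Q_{t+1}(1)-Q_t(1)=\alpha_t(1)\,\big[\beta\,(\hat\pi_t(1)-\tfrac12)+o(1)\big].$$

In the last $4^k$ rounds of a marked block $k$, we have $\hat\pi_t(1)\ge\frac23$ and $\alpha_t(1)\ge4^{-k-1}$. For large $k$ the bracket is then at least $\beta/7$, so $Q_t(1)$ rises by at least $\beta/28$ over these rounds. This happens infinitely often, which contradicts convergence. ∎

Weakening the conclusion, or changing the algorithm, does not rescue the statement.

**Proposition 2** *There is a two-state game with two possible opponents, each satisfying (4) and converging in probability, such that no estimate computed from the observed play converges in probability to $Q_*$ for both.*

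**Proof:** The states are $u$ and $w$, and play starts at $u$. Action 1 at $u$ leads to $w$, and all other transitions lead to $u$. The reward is 1 for action 1 at $w$, and 0 otherwise. For $\theta\in\{0,1\}$, opponent $\theta$ uses

$$\pi_t(u,1)=\frac1{t+1},\qquad \pi_t(w,1)=\begin{cases}1/2&\text{if the previous round led to }w,\\ \theta&\text{otherwise.}\end{cases}$$

Since $\prod_{t\ge t_0}(1-\frac1{t+1})=0$ for every $t_0$, play almost surely moves from $u$ to $w$ infinitely often. Each of the other three state-action pairs has conditional probability at least $\frac12$ at every visit to its state. So (4) holds.

Since $P(s_t=w)\le1/t$, the rules converge in probability, with $\pi_*(u,1)=0$ and $\pi_*(w,1)=\theta$. This gives $Q_*(u,1)=\beta\theta$. But the distribution of the observed play does not depend on $\theta$, so no estimate converges in probability to $\beta\theta$ in both cases. ∎

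## 5. Opponents without a Limit: a Discussion

Weinberg and Rosenschein also raise the question of opponents that never converge. Neither Lemma 2 nor inequality (5) assumes convergence, so both still apply.

Let $K=|A_2|+\dots+|A_n|$. Replacing the factors in (1) one at a time gives $\|H(\tau,Q)-H(\sigma,Q)\|\le\beta K\,\|Q\|\,\|\tau-\sigma\|$ for any profiles $\tau$ and $\sigma$. Hence, under (4) alone, with probability 1 every profile $\sigma$ satisfies

$$\limsup_t\|Q_t-Q^\sigma\|\le\frac{\beta K\,\|Q^\sigma\|}{1-\beta}\,\limsup_t\|\pi_t-\sigma\|.$$

Thus, if the opponents eventually stay near some profile, the Q-values eventually stay near the optimal values against it. An abstract bound of the same form appears in [7, Theorem 5.1].

## 6. Conclusions and Future Work

We proved the convergence of the NSCP-learner by applying one pathwise inequality twice. The proof covers any number of opponents and history-dependent limits, and shows that the greedy rule is an exact best response after finitely many rounds. We also showed that the opponents' convergence with probability 1 cannot be replaced by convergence in probability.

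Like the original theorem, ours assumes that every joint action is tried infinitely often in every state, which the learner cannot enforce alone. A natural next step is an equally short treatment of opponents that abandon some of their actions.
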